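# On the Factorability of Positive Definite Rational Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational kernels compare strings by means of weighted transducers. The standard way to obtain a positive definite one is to compose a transducer $T$ with its inverse. Cortes, Haffner and Mohri conjectured that every positive definite rational kernel has the form $T\circ T^{-1}$, and proved this in the acyclic case. We disprove the conjecture. Our counterexample is explicit, has nonnegative integer weights, and depends only on length and Hamming distance. No kernel $T\circ T^{-1}$ even has the same reproducing kernel Hilbert space, although $T$ may use real weights, empty transitions and infinitely many features per string. We also prove that it is undecidable whether a rational kernel, promised to be positive definite, has such a factorization. For a family of kernels built from coalition games, we show that a factorization exists exactly when an associated trigonometric polynomial is a sum of squares.

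**Table 1.** Factorability of positive definite rational kernels. The kernel $K_{g,\eta}$ is built from a trigonometric polynomial $g$ in $d$ variables (Section 1.3).

| Class | Of the form $T\circ T^{-1}$? | Reference |
|---|---|---|
| Acyclic | Always | Cortes et al. (2004) |
| $K_{g,\eta}$ with $g>0$ or $d\le 2$ | Always | Theorem 1 |
| Hamming kernels with nonnegative integer weights | Not always, even up to equivalence | Theorem 2 |
| All | Undecidable | Theorem 3 |
| $K_{g,\eta}$ | Iff $g$ is a sum of squares | Theorem 4 |

Many string kernels used in speech, text and computational biology, including $n$-gram and mismatch kernels, are computed by weighted transducers. Cortes, Haffner and Mohri (2003, 2004) call such kernels *rational*. Kernel methods need positive definiteness, which an arbitrary transducer does not provide. Cortes et al. showed that it holds for
$$(T\circ T^{-1})(x,y)=\sum_z T(x,z)\,T(y,z)$$
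whenever the composition is well defined. They conjectured that every positive definite rational kernel arises in this way, and hence has a finite-state feature map. To our knowledge, the conjecture has remained open.

The closest negative results concern tensor networks. De las Cuevas et al. (2016) and Fanizza, Lumbreras and Winter (2022) showed that some nonnegative matrix product models have no finite purification. In our terms, they exclude factors that write exactly one symbol for each symbol read. The conjecture allows much more, and the usual transducer for $n$-gram counts already falls outside that class. With empty transitions, two runs that have written the same output can be arbitrarily far apart in the input. The positive semidefinite matrix of fixed size that summarizes a prefix in a purification is then unavailable.

Our coalition kernels are related to the work of Marzouk, Bassan, Katz and de la Higuera (2025) on Shapley values. They write the coalition on an extra tape of a weighted automaton, attach its weight by a Kronecker product, and remove the tape by projection. Under the uniform distribution, the linear map from a model to its interventional SHAP values is a positive definite kernel whose eigenvectors are indexed by coalitions. Replacing the Shapley weights by an arbitrary finite-state game gives rational kernels with a prescribed spectrum, and we prove that factorability constrains that spectrum.

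**Our contributions.** Table 1 lists the results.

- Section 2 develops the correspondence between games and kernels and gives classes on which the conjecture holds.
- Section 3 gives the counterexample and proves undecidability. Both rest on one lemma, which extracts a sum of squares of bounded degree from an arbitrary transducer.
- Section 4 combines the two directions into an exact criterion.

### Key Takeaways

1. **A finite-state kernel need not have finite-state features.** This is so even if the kernel is letter-to-letter and invariant under simultaneous permutations of positions.
2. **The form $T\circ T^{-1}$ misses entire hypothesis spaces.** The obstruction survives any bounded distortion of the norm.
3. **Knowing that a kernel is positive definite does not make factorability decidable.**

The main text states the results and explains how they fit together. The appendix contains the remaining proofs in full.

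## 1 Background

### 1.1 Automata and Transducers

A *weighted automaton* (WA) $\langle\alpha,\{A_a\}_{a\in\Sigma},\beta\rangle$ computes $x\mapsto\alpha^\top A_{x_1}\cdots A_{x_n}\beta$. A *2-alphabet WA* has matrices indexed by pairs of letters and reads two words in lockstep. Its value on words of different lengths is $0$. Direct sums and Kronecker products of automata compute pointwise sums and products.

A *transducer* over finite alphabets $\Sigma,\Delta$ is a tuple $T=\langle\alpha,\{A_a\}_{a\in\Sigma},\{B_b\}_{b\in\Delta},\beta\rangle$ of real vectors and square matrices. Here $A_a$ reads $a$ and $B_b$ writes $b$. The value $T(x,z)$ is the sum of $\alpha^\top M\beta$ over all interleavings of $x$ and $z$, where $M$ is the corresponding product of matrices.

Every real-weighted finite-state transducer has this form after splitting its transitions and eliminating moves that neither read nor write. We put $T_x=T(x,\cdot)$ and call $T$ *square-summable* if $T_x\in\ell^2(\Delta^*)$ for all $x$.

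### 1.2 Kernels

A symmetric function $K:\Sigma^*\times\Sigma^*\to\mathbb R$ is *positive definite symmetric* (PDS) if its finite principal submatrices are positive semidefinite. It is *strictly* PDS if they are also nonsingular. We write $K\preceq K'$ when $K'-K$ is PDS.

**Definition 1.** A kernel is *rational* if a transducer computes it. It is *factorable* if it equals $T\circ T^{-1}:(x,y)\mapsto\langle T_x,T_y\rangle$ for a square-summable transducer $T$ with some output alphabet. Two PDS kernels are *equivalent* if $\kappa^{-1}K\preceq K'\preceq\kappa K$ for some $\kappa\ge1$.

Two PDS kernels are equivalent exactly when their reproducing kernel Hilbert spaces contain the same functions (Aronszajn, 1950).

**Conjecture (Cortes, Haffner and Mohri, 2004).** *Every PDS rational kernel is factorable.*

Square-summability is necessary for the diagonal of $T\circ T^{-1}$ to be finite. A counterexample under Definition 1 therefore remains one under any stronger convergence requirement, or if $T$ must have nonnegative weights.

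### 1.3 Games and Their Kernels

A word $p\in\{0,1\}^n$ encodes a coalition of size $|p|_1=\sum_ip_i$. A *game* is a function $v:\{0,1\}^*\to\mathbb R$. It is *symmetric* if $v(p)$ depends only on $|p|$ and $|p|_1$. Let $\chi(p,x)=(-1)^{\sum_ip_ix_i}$.

**Definition 2.** The *coalition kernel* of $v$ is
$$K_v(x,y)=\sum_{p\in\{0,1\}^n}v(p)\,\chi(p,x)\,\chi(p,y)\qquad(|x|=|y|=n),$$
and $K_v(x,y)=0$ if $|x|\ne|y|$.

For example, under the uniform distribution, the interventional SHAP value of feature $i$ for the model $\chi(p,\cdot)$ is $\chi(p,x)\,p_i/|p|_1$, with $0/0=0$. By linearity, its value for a model $f$ is $2^{-n}\sum_yK_v(x,y)f(y)$, where $v(p)=p_i/|p|_1$.

Our games come from real trigonometric polynomials $g(\theta)=\sum_{j\in\mathbb Z^d}g_je^{\mathrm i j\cdot\theta}$. Call $\eta\in\mathbb R^d$ *independent* if $j\cdot\eta\notin2\pi\mathbb Z$ for all nonzero $j\in\mathbb Z^d$. For such $\eta$, let $K_{g,\eta}$ be the coalition kernel of $p\mapsto g(|p|_1\eta)$.

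Let $\mathrm{SOS}_\ell$ be the set of finite sums $\sum|q|^2$, where each trigonometric polynomial $q$ has frequencies in $\{0,\dots,\ell\}^d$. Put $\mathrm{SOS}=\bigcup_\ell\mathrm{SOS}_\ell$. We use three facts.

- **(F1)** For every $C$, the elements of $\mathrm{SOS}_\ell$ with mean at most $C$ form a compact set. It is a linear image of the positive semidefinite matrices of trace at most $C$.
- **(F2)** Every strictly positive trigonometric polynomial is in SOS (Dritschel, 2004).
- **(F3)** Every nonnegative trigonometric polynomial in at most two variables is in SOS (the Fejér–Riesz theorem; Scheiderer, 2006).

## 2 Positive Factorability Results

**Theorem 1.**

1. *If $g\in\mathrm{SOS}$, then $K_{g,\eta}$ is factorable. This applies if $g>0$, and also if $g\ge0$ and $d\le2$.*
2. *Let $v\ge0$ be any symmetric game. On words of length at most $N$, the kernel $K_v$ agrees with $T\circ T^{-1}$ for a 2-alphabet WA $T$ with at most $(N+1)^2$ states.*

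The proof uses the following correspondence. Write $D_v(p,q)=v(p)\,\mathbf 1[p=q]$.

**Proposition 1.** *Let $v$ be a game.*

1. *If the WA $\langle\alpha,\{A_0,A_1\},\beta\rangle$ computes $v$, then the 2-alphabet WA with vectors $\alpha,\beta$ and matrices $M_{aa'}=A_0+(-1)^{a+a'}A_1$ computes $K_v$.*
2. *$K_v$ is PDS iff $v\ge0$, and strictly PDS iff $v>0$.*
3. *$K_v$ is factorable iff $D_v$ is. The same holds for equivalence to a factorable kernel.*

The first item is the product-and-projection construction of Marzouk et al. (2025), applied to the coalition tape. Both statements are proved in Appendix C.

## 3 Negative Factorability Results

### 3.1 When No Factorization Exists

**Theorem 2.** *There is an explicit kernel $K$ on $\{0,1\}^*$ such that:*

1. *a 2-alphabet WA with nonnegative integer weights computes $K$;*
2. *for $|x|=|y|$, the value $K(x,y)$ depends only on this length and the Hamming distance between $x$ and $y$;*
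3. *$K$ is strictly PDS;*
4. *no factorable kernel is equivalent to $K$.*

*In particular, the conjecture of Cortes, Haffner and Mohri is false.*

The main step is the following lemma, proved in Appendix D.

**Lemma 1.** *Let $T$ be a square-summable transducer, let $a$ be an input letter, and let $\eta\in\mathbb R^d$ be independent. There is an integer $\ell=\ell(T,a,\eta)$ with the following property.*

*Take a finite set $F$ of words and real numbers $(\lambda_u)_{u\in F}$, and put*
$$\Psi_n=\sum_{u\in F}\lambda_uT_{ua^n}\qquad(n\ge1).$$
*Suppose that real trigonometric polynomials $g_-,g_+$ satisfy*
$$\sum_n\gamma_n^2\,g_-(n\eta)\le\Big\|\sum_n\gamma_n\Psi_n\Big\|^2\le\sum_n\gamma_n^2\,g_+(n\eta)\tag{1}$$
*for every finitely supported real sequence $\gamma$. Then some $\sigma\in\mathrm{SOS}_\ell$ satisfies $g_-\le\sigma\le g_+$ everywhere.*

The proof follows the generating function $\sum_ns^n\Psi_n$ to the boundary of the unit disc. There its Gram matrix splits into positive semidefinite pieces. Two boundary points can occur in the same piece only if they satisfy a fixed polynomial equation, and this equation bounds $\ell$.

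We apply the lemma to Motzkin's (1967) polynomial, transferred to the torus:
$$\mu(\theta)=X_1^2X_2+X_1X_2^2+X_3^3-3X_1X_2X_3,\qquad X_l=2-2\cos\theta_l.$$
It is nonnegative by the arithmetic–geometric mean inequality.

**Lemma 2.** *There are no $\sigma\in\mathrm{SOS}$ and $\kappa\ge1$ with $\kappa^{-1}\mu\le\sigma\le\kappa\mu$.*

Choose $\eta^*\in\mathbb R^3$ with
$$e^{\mathrm i\eta^*_1}=\frac{2+\mathrm i}{2-\mathrm i},\qquad e^{\mathrm i\eta^*_2}=\frac{3+2\mathrm i}{3-2\mathrm i},\qquad e^{\mathrm i\eta^*_3}=\frac{4+\mathrm i}{4-\mathrm i}.$$
The six numerators and denominators are pairwise non-associate Gaussian primes. Unique factorization shows that $\eta^*$ is independent.

Lemmas 1 and 2 already give a counterexample over a one-letter alphabet, namely
$$(a^m,a^n)\mapsto\mu(n\eta^*)\,\mathbf 1[m=n].$$
For Theorem 2 we pass to $K_{\mu,\eta^*}$, rescale it, and raise the value of the empty coalition so that all automaton weights can be made nonnegative. Appendix E gives the details and proves Lemma 2.

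### 3.2 When Factorability Cannot Be Decided

**Theorem 3.** *From an instance of Post's correspondence problem one can compute a transducer with rational weights whose kernel $K$ is PDS, such that:*

1. *if the instance has a solution, then $K$ is factorable;*
2. *otherwise, $K$ is not equivalent to any factorable kernel.*

*Hence both properties are undecidable, even under the promise that the kernel is PDS.*

In the reduction, a solution adds a positive constant to $\mu$, so that (F2) applies. If there is no solution, a factorization would give sums of squares comparable to $\mu+\delta$ for arbitrarily small $\delta>0$. Their degrees would be bounded because $\ell$ in Lemma 1 does not depend on $F$. A limit would then contradict Lemma 2. The proof is in Appendix F.

## 4 A General Criterion for Trigonometric Games

**Theorem 4.** *Let $g$ be a real trigonometric polynomial and let $\eta$ be independent. The rational kernel $K_{g,\eta}$ is:*

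1. *PDS iff $g\ge0$;*
2. *factorable iff $g\in\mathrm{SOS}$;*
3. *equivalent to a factorable kernel iff $\kappa^{-1}g\le\sigma\le\kappa g$ for some $\sigma\in\mathrm{SOS}$ and $\kappa\ge1$.*

*Proof.* The points $n\eta$, $n\ge0$, are dense modulo $2\pi$ by Kronecker's theorem, so item 1 follows from Proposition 1.

For necessity in items 2 and 3, pass to the diagonal kernel by Proposition 1. Apply Lemma 1 with $\Psi_n=T_{1^n}$ and $g_\pm=\kappa^{\pm1}g$, taking $\kappa=1$ for item 2.

For sufficiency, $K_{\sigma,\eta}$ is factorable by Theorem 1. It lies between $\kappa^{-1}K_{g,\eta}$ and $\kappa K_{g,\eta}$ by Proposition 1. ∎

**Corollary 1.** *Within the family $K_{g,\eta}$, the conjecture holds for $d\le2$ and fails for $d=3$.*

## Conclusion

Positive definite rational kernels form a strictly larger class than the kernels $T\circ T^{-1}$. The two classes also differ in their Hilbert spaces, and membership in the smaller class is undecidable within the larger one. For the coalition kernels $K_{g,\eta}$, the difference is exactly the classical one between nonnegative polynomials and sums of squares.

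# Appendix

Appendices A and B discuss limitations and earlier work. Appendix C proves the positive results, Appendix D proves Lemma 1, and Appendices E and F prove Theorems 2 and 3.

## A Limitations and Future Work

The counterexample concerns a single transducer serving all lengths. By Theorem 1, its restriction to length at most $N$ has a factor with $O(N^2)$ states. We do not determine the smallest such factor.

The factors in the positive case of Theorem 3 have convergent cycles that write without reading. Our reduction does not address factorability by transducers without such cycles. Theorem 2 applies to both classes.

## B Extended Related Work

**Purifications.** Kliesch et al. (2014) proved that positivity of a matrix product operator at all lengths is undecidable. De las Cuevas et al. (2016) used undecidability to show, nonconstructively, that some positive translation-invariant families have no uniform purification. Fanizza et al. (2022) gave explicit processes with no finite quantum realization. They use a criterion of Monràs and Winter (2016) and cones that are not semialgebraic, with weights given by logarithms or irrational powers.

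These factorizations proceed site by site. Theorem 2 excludes arbitrary transducers, is explicit with integer weights, and holds up to equivalence. Theorem 3 concerns inputs whose positivity is guaranteed.

**Tools taken from earlier work.** The coalition tape and the size-counting automaton follow Marzouk et al. (2025). Nonnegative trigonometric polynomials outside SOS are known to exist in three variables (see Scheiderer, 2000), and Lemma 2 is the classical argument for Motzkin's form. The removal of negative weights follows an idea of Turakainen (1969).

Lemma 3 below adapts the standard decomposition of a quantum channel into minimal invariant subspaces (Fannes et al., 1992; Baumgartner and Narnhofer, 2012). We prove the version that we need. The new ingredient is Lemma 1.

## C Proofs of the Positive Results

**Proof of Proposition 1.** Expanding the product gives
$$\prod_i\big(A_0+(-1)^{x_i+y_i}A_1\big)=\sum_p\chi(p,x)\chi(p,y)\,A_{p_1}\cdots A_{p_n},$$
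which proves item 1.

Let $H(x,p)=\chi(p,x)$ for $|x|=|p|$, and $H(x,p)=0$ otherwise. This matrix is symmetric and block diagonal with finite blocks. On the block of length $n$ we have $H^2=2^nI$. Since $K_v=HD_vH$, item 2 follows.

Replacing the input matrices $A_0,A_1$ of a transducer $T$ by $A_0+A_1,\ A_0-A_1$ gives a transducer for $HT$. Halving the new matrices gives one for $H^{-1}T$. Both operations preserve square-summability. Thus congruence by $H$ or $H^{-1}$ preserves factorability as well as $\preceq$, which proves item 3. ∎

**Proof of Theorem 1.** For any real trigonometric polynomial $h$, a WA computes $p\mapsto h(|p|_1\eta)$. Take $A_0=I$ and let $A_1$ be a direct sum of plane rotations. In particular, every $K_{g,\eta}$ is rational.

If $g\in\mathrm{SOS}$, taking real and imaginary parts gives $g=\sum_mh_m^2$ with each $h_m$ real. Let $T$ choose $m$, copy its input $p$, and append a marker specific to $m$, with total weight $h_m(|p|_1\eta)$. Then $T\circ T^{-1}=D_v$ for $v(p)=g(|p|_1\eta)$. Proposition 1, (F2) and (F3) give item 1.

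For item 2, take $T(x,p)=\sqrt{v(p)}\,\chi(p,x)$ for $|x|=|p|\le N$. Its states record the current length and coalition size. Transitions carry the signs $(-1)^{p_ix_i}$, and final weights carry $\sqrt v$. ∎

## D Proof of Lemma 1

Inner products and sesquilinear forms are conjugate-linear in the first argument. Given operators $(C_b)_{b\in\Delta}$, write $C_w=C_{w_n}\cdots C_{w_1}$. A subspace is *invariant* if every $C_b$ preserves it.

For finite-dimensional invariant subspaces $U,U'$, let $\operatorname{spec}(U,U')$ be the spectrum of the following map on sesquilinear forms $Y$ on $U\times U'$:
$$(\mathcal EY)(\varphi,\psi)=\sum_bY(C_b\varphi,C_b\psi).$$

### D.1 Splitting a Gram Matrix

**Lemma 3.** *Let $W$ be a finite-dimensional complex Hilbert space with operators $C_b$ and a linear functional $c$ such that*
$$\sum_b\|C_b\varphi\|^2+|c(\varphi)|^2=\|\varphi\|^2\qquad(\varphi\in W).\tag{2}$$
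*Take finitely many invariant subspaces $W_j$, and vectors $\varphi_j\in W_j$ with $c(C_w\varphi_j)=0$ for every word $w$. Then the matrix $G_{jk}=\langle\varphi_j,\varphi_k\rangle$ is a finite sum of positive semidefinite matrices $G^\omega$ such that*
$$G^\omega_{jj}\,G^\omega_{kk}\ne0\quad\Longrightarrow\quad1\in\operatorname{spec}(W_j,W_k).$$

*Proof.* Call an invariant subspace *lossless* if $c$ vanishes on it. Call it *simple* if it is minimal among nonzero lossless subspaces. Two simple subspaces have the same *type* if some linear bijection between them commutes with all $C_b$.

*(a) Simple subspaces of different types are orthogonal.* Let $U,U'$ be simple and not orthogonal, and let $J:U\to U'$ be the orthogonal projection. The vectors with $\|J\varphi\|=\|J\|\,\|\varphi\|$ form a nonzero subspace $U_0\subseteq U$. Polarizing (2) gives
$$\sum_b\langle JC_b\varphi,C_bJ\varphi\rangle=\sum_b\langle C_b\varphi,C_bJ\varphi\rangle=\langle\varphi,J\varphi\rangle=\|J\varphi\|^2.$$
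For $\varphi\in U_0$ it follows that
$$\sum_b\|JC_b\varphi-C_bJ\varphi\|^2=\sum_b\|JC_b\varphi\|^2-\|J\varphi\|^2\le\|J\|^2\|\varphi\|^2-\|J\varphi\|^2=0.$$
Equality holds throughout, so $JC_b\varphi=C_bJ\varphi$ and $C_b\varphi\in U_0$. Minimality gives $U_0=U$ and $JU=U'$. Hence the types agree.

*(b) Surviving mass approaches the simple subspaces.* For an invariant subspace $W'$, let $\mathcal R(W')$ be the sum of its simple subspaces. We claim that
$$q_n(\varphi):=\sum_{|w|=n}\operatorname{dist}\big(C_w\varphi,\mathcal R(W')\big)^2\longrightarrow0\qquad(\varphi\in W').$$
The subspace $\mathcal R(W')$ is invariant. Applying (2) to the component of $\varphi$ orthogonal to it gives $q_1\le q_0$. So the Hermitian forms $q_n$ decrease to a form $q\ge0$. This form vanishes on $\mathcal R(W')$ and satisfies $q(\varphi)=\sum_bq(C_b\varphi)$.

Suppose that its largest eigenvalue $\tau$ is positive. For $\varphi$ in the corresponding eigenspace,
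$$\tau\|\varphi\|^2=\sum_bq(C_b\varphi)\le\tau\big(\|\varphi\|^2-|c(\varphi)|^2\big).$$
Equality forces this eigenspace to be invariant and lossless. It therefore contains a simple subspace, on which $q$ vanishes. This is a contradiction.

*(c) The splitting.* By (a), there are finitely many types $\omega$. Let $P_\omega$ be the orthogonal projection onto the sum of the simple subspaces of type $\omega$. These sums decompose $\mathcal R(W)$ orthogonally. The matrices
$$\Big(\sum_{|w|=n}\langle P_\omega C_w\varphi_j,P_\omega C_w\varphi_k\rangle\Big)_{j,k}$$
are positive semidefinite and bounded in $n$. Let $G^\omega$ be their limits along a common subsequence.

By (2) and the hypothesis on $\varphi_j$, we have $G_{jk}=\sum_{|w|=n}\langle C_w\varphi_j,C_w\varphi_k\rangle$ for all $n$. Part (b) for $W$, with the Cauchy–Schwarz inequality, gives $G=\sum_\omega G^\omega$.

If $W_j$ has no simple subspace of type $\omega$, then $P_\omega$ vanishes on $\mathcal R(W_j)$ by (a). Part (b) for $W_j$ then gives $G^\omega_{jj}=0$.

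Thus $G^\omega_{jj}G^\omega_{kk}\ne0$ yields simple subspaces $U\subseteq W_j$ and $U'\subseteq W_k$ and a bijection $J:U\to U'$ commuting with all $C_b$. The nonzero form $\langle J\varphi,\psi\rangle$ on $U\times U'$ is fixed by $\mathcal E$. Restriction of forms from $W_j\times W_k$ to $U\times U'$ is surjective and commutes with $\mathcal E$. Hence $1\in\operatorname{spec}(W_j,W_k)$. ∎

### D.2 The Choice of $\ell$

Let $R(s)=(I-sA_a)^{-1}$. It is defined outside a finite set $\mathcal P\subset\mathbb C$ that is closed under conjugation. Put $\widehat B_b(s)=B_b\oplus R(s)B_b$, and factor
$$\det\Big(\lambda I-\sum_b\widehat B_b(s)\otimes\widehat B_b(t)\Big)=(\lambda-1)^\nu\,Q(\lambda,s,t)\tag{3}$$
over $\mathbb C(s,t)$, with $\nu$ maximal.

The coefficients of $Q$ are polynomials in $s,t$ divided by powers of $\det(I-sA_a)\det(I-tA_a)$. They are therefore continuous for $s,t\notin\mathcal P$. Write $Q(1,s,t)$ in this form, with numerator $P(s,t)$. By maximality of $\nu$, the polynomial $P$ is nonzero.

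Define
$$E=\{j\in\mathbb Z^d:\ st-e^{\mathrm ij\cdot\eta}\text{ divides }P\}.$$
By independence, different $j$ give non-associate irreducible divisors, so $E$ is finite. Choose $\ell\ge0$ with $E\subseteq[-\ell,\ell]^d$. This choice depends only on $T$, $a$ and $\eta$.

For $j\notin E$, the Laurent polynomial $P(1/s,e^{\mathrm ij\cdot\eta}s)$ is nonzero and has finitely many roots. Avoiding countably many values, we can therefore choose $\zeta$ on the unit circle so that the points $\zeta_j=\zeta e^{-\mathrm ij\cdot\eta}$, $j\in\mathbb Z^d$, lie outside $\mathcal P$ and satisfy
$$Q(1,\overline{\zeta_j},\zeta_k)=0\quad\Longrightarrow\quad j-k\in E.\tag{4}$$

### D.3 The Generating Function

The vectors $\Psi_n$ are real and $g_\pm$ are bounded. So (1) extends to complex square-summable sequences, with $|\gamma_n|^2$ in place of $\gamma_n^2$. In particular,
$$\Psi(s)=\sum_{n\ge1}s^n\Psi_n$$
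lies in the complex space $\ell^2(\Delta^*)$ for $|s|<1$.

On this space define $(C_b\varphi)(z)=\varphi(bz)$, and let $c(\varphi)$ be the value of $\varphi$ at the empty word. These satisfy (2). Let $V(s)$ be the span of all vectors $C_w\Psi(s)$.

**Claim.** *For $s,t\notin\mathcal P$ in the open unit disc, $\dim V(s)$ is bounded independently of $s$, and every element of $\operatorname{spec}(V(s),V(t))$ is a root of $Q(\cdot,\bar s,t)$.*

*Proof.* Fix $u\in F$ and write $ua=u_1\cdots u_m$. Take $m+1$ copies of the state space of $T$. Let $L(s)$ be the block matrix with $A_{u_1},\dots,A_{u_m}$ on the superdiagonal, $sA_a$ in the last diagonal block, and zeros elsewhere.

For small $|s|$, sum over the reading moves between consecutive writing moves. This shows that $z\mapsto\sum_{n\ge1}s^nT(ua^n,z)$ is computed by the WA with

- initial vector $(s\alpha,0,\dots,0)$;
- transition matrices $(I-L(s))^{-1}(I_{m+1}\otimes B_b)$;
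- final vector $(I-L(s))^{-1}(0,\dots,0,\beta)$.

The transition matrices are block upper triangular, with diagonal blocks $B_b,\dots,B_b,R(s)B_b$.

A weighted direct sum over $F$ gives a WA for $\Psi(s)$, with matrices $M_b(s)$. Analytic continuation of each coordinate extends this representation to all $s\notin\mathcal P$ in the disc.

Map each reachable row vector of this WA to the function computed from it. This map is onto $V(s)$ and carries right multiplication by $M_b(s)$ to $C_b$. This bounds $\dim V(s)$. It also shows that $\operatorname{spec}(V(s),V(t))$ lies in the spectrum of $\sum_b\overline{M_b(s)}\otimes M_b(t)$. By block triangularity, each of its elements is a root of the determinant (3) at $(\bar s,t)$.

It remains to exclude the eigenvalue $1$. If $\mathcal EY=Y$, then for every $n$,
$$|Y(\varphi,\psi)|\le\|Y\|\sum_{|w|=n}\|C_w\varphi\|\,\|C_w\psi\|\le\|Y\|\,\|\psi\|\Big(\sum_{|z|\ge n}|\varphi(z)|^2\Big)^{1/2}.$$
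The right side tends to $0$, so $Y=0$. ∎

### D.4 Passing to the Boundary

Fix $N$ and let $\Lambda=\{0,\dots,N-1\}^d$. For $j\in\Lambda$ and $r<1$ close to $1$, put
$$\varphi^r_j=\sqrt{1-r^2}\,\Psi(r\zeta_j),\qquad V^r=\sum_{j\in\Lambda}V(r\zeta_j).$$
The vectors $\varphi_j^r$ are bounded by (1). The dimensions of the spaces $V^r$ are bounded by the Claim.

Choose a sequence $r\to1$ along which $\dim V^r$ is constant, and identify each $V^r$ isometrically with one Hilbert space $W$. Along a subsequence, the restrictions of $C_b$ and $c$, the vectors $\varphi_j^r$, and the orthogonal projections onto $V(r\zeta_j)$ all converge. Keep the names $C_b,c$ for the limits, which still satisfy (2). We obtain invariant subspaces $W_j$ and vectors $\varphi_j\in W_j$ with three properties.

**(i) $c(C_w\varphi_j)=0$ for all $w$.** This number is the limit of $\sqrt{1-r^2}\,\Psi(r\zeta_j)(w)$. The function $s\mapsto\Psi(s)(w)$ is rational with poles only in $\mathcal P$, so it is bounded near $\zeta_j$.

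**(ii) If $1\in\operatorname{spec}(W_j,W_k)$, then $j-k\in E$.** In convergent orthonormal bases, the matrices of $\mathcal E$ for $V(r\zeta_j)\times V(r\zeta_k)$ converge to its matrix for $W_j\times W_k$. So some eigenvalues $\lambda_r$ tend to $1$. The Claim gives $Q(\lambda_r,r\overline{\zeta_j},r\zeta_k)=0$. Take the limit and apply (4).

**(iii) The Gram matrix $G_{jk}=\langle\varphi_j,\varphi_k\rangle$ satisfies**
$$\mathcal F_Ng_-\le\sigma_N\le\mathcal F_Ng_+,\tag{5}$$
where
$$\sigma_N(\theta)=\frac1{|\Lambda|}\sum_{j,k\in\Lambda}G_{jk}\,e^{\mathrm i(k-j)\cdot\theta},\qquad\mathcal F_Ng(\theta)=\frac1{|\Lambda|}\sum_{j,k\in\Lambda}g_{k-j}\,e^{\mathrm i(k-j)\cdot\theta}.$$
Indeed, $\|\sum_ke^{\mathrm ik\cdot\theta}\varphi_k^r\|^2$ tends to $|\Lambda|\sigma_N(\theta)$. By (1), it lies between the values for $g=g_-$ and $g=g_+$ of
$$(1-r^2)\sum_{n\ge1}r^{2n}\,g(n\eta)\,\Big|\sum_{k\in\Lambda}e^{\mathrm ik\cdot(\theta-n\eta)}\Big|^2.$$
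By independence, $(1-r^2)\sum_{n\ge1}r^{2n}e^{\mathrm in\,m\cdot\eta}$ tends to $\mathbf 1[m=0]$ for each $m\in\mathbb Z^d$. Expanding the displayed expression shows that it tends to $|\Lambda|\mathcal F_Ng(\theta)$. This proves (5).

### D.5 Extracting the Sum of Squares

By (i), Lemma 3 applies and gives $G=\sum_\omega G^\omega$. By (ii), any two indices at which $G^\omega$ has nonzero diagonal entries differ by at most $\ell$ in each coordinate. So $G^\omega$ is supported on a translate of $\{0,\dots,\ell\}^d$.

Decompose each $G^\omega$ into positive semidefinite matrices of rank one. This writes $\sigma_N$ as a sum of terms $|q|^2$, each with frequencies in such a translate. Multiplying $q$ by a character does not change $|q|^2$. Hence $\sigma_N\in\mathrm{SOS}_\ell$.

By (5), the mean of $\sigma_N$ is at most that of $g_+$. By (F1), a subsequence converges to some $\sigma\in\mathrm{SOS}_\ell$. The Fejér means $\mathcal F_Ng_\pm$ converge to $g_\pm$ as $N\to\infty$, so $g_-\le\sigma\le g_+$. This proves Lemma 1. ∎

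## E Proof of Theorem 2

**Proof of Lemma 2.** Suppose that $\kappa^{-1}\mu\le\sigma\le\kappa\mu$, where $\sigma=\sum_mh_m^2$ and the $h_m$ are real trigonometric polynomials. Near the origin,
$$\mu(\theta)=\mu_0(\theta)+O(|\theta|^8),\qquad\mu_0(x,y,z)=x^4y^2+x^2y^4+z^6-3x^2y^2z^2.$$
Since $h_m^2\le\kappa\mu$, we have $h_m=O(|\theta|^3)$. Scaling $\theta$ towards $0$ shows that the cubic Taylor part $q$ of $h_m$ satisfies $q^2\le\kappa\mu_0$.

We have $\mu_0(x,0,1)=\mu_0(0,y,1)=1$. So the polynomials $q(x,0,1)$ and $q(0,y,1)$ are bounded, and hence constant. Therefore
$$q(x,y,1)=c_0+xy\,(c_1+c_2x+c_3y).$$
At the four points $(\pm1,\pm1,1)$ the form $\mu_0$ vanishes, giving $c_0+c_1xy+c_2y+c_3x=0$. These four equations force $q=0$.

Thus $\sigma=O(|\theta|^8)$. This contradicts $\sigma\ge\kappa^{-1}\mu$, because $\mu(0,0,t)\sim t^6$. ∎

**The construction.** Let $v(p)=\mu(|p|_1\eta^*)$. The rotations by the angles $\eta^*_l$ have rational matrices. Sums and Kronecker products therefore give a WA for $v$ with rational weights, say with $k$ states. Multiply its vectors and matrices by a common denominator $m$.

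Proposition 1 now gives an integer 2-alphabet WA $\langle\alpha,\{M_{aa'}\},\beta\rangle$ that computes $m^{n+2}K_v$ on words of length $n$. Let the integer $\Gamma\ge1$ bound the absolute values of its weights. Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and put $e_\pm=(1,\pm1)^\top$. Define
$$\alpha'=\Gamma\mathbf 1\otimes e_++\alpha\otimes e_-,\qquad\beta'=\Gamma\mathbf 1\otimes e_++\beta\otimes e_-,$$
$$M'_{aa'}=\Gamma\mathbf 1\mathbf 1^\top\otimes e_+e_+^\top+M_{aa'}\otimes e_-e_-^\top.$$
All these weights are nonnegative integers. Let $K$ be the kernel they compute, so that item 1 holds.

Since $e_+\perp e_-$, for $|x|=|y|=n$ we have
$$K(x,y)=2^{n+1}\big(\Gamma^{n+2}k^{n+1}+m^{n+2}K_v(x,y)\big).$$
Thus $K=K_{v'}$ for the symmetric game
$$v'(p)=2^{n+1}\big(\Gamma^{n+2}k^{n+1}\,\mathbf 1[|p|_1=0]+m^{n+2}\mu(|p|_1\eta^*)\big),\qquad n=|p|.$$

**Items 2 and 3.** A coalition kernel depends only on the bitwise sum of $x$ and $y$ modulo $2$. Symmetry of $v'$ then gives item 2.

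At $\theta=n\eta^*$ with $n\ge1$, independence gives $X_1,X_2>0$ and $X_1\ne X_2$. The arithmetic–geometric mean inequality is then strict, so $\mu(n\eta^*)>0$. Hence $v'>0$, and Proposition 1 gives item 3.

**Item 4.** Suppose that $K$ is equivalent to a factorable kernel. By Proposition 1, there are $T$ and $\kappa$ with
$$\kappa^{-1}D_{v'}\preceq T\circ T^{-1}\preceq\kappa D_{v'}.$$
Divide the initial vector of $T$ by $\sqrt{2m^2}$ and its input matrices by $\sqrt{2m}$. For $n\ge1$ we have $v'(1^n)=2^{n+1}m^{n+2}\mu(n\eta^*)$. So the vectors $\Psi_n=T_{1^n}$ of the rescaled transducer satisfy (1) with $\eta=\eta^*$ and $g_\pm=\kappa^{\pm1}\mu$. Lemma 1 now contradicts Lemma 2. ∎

## F Proof of Theorem 3

**The reduction.** Take an instance of Post's correspondence problem over a binary alphabet, with index set $\Omega$. By repeating pairs, assume $|\Omega|=q^2$ for an integer $q\ge1$.

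We use the standard numerical encoding. For $w\in\Omega^*$, read the two associated words as base-$3$ numerals with digits $1$ and $2$. Let $h(w)$ be their difference, except that $h$ equals $1$ on the empty word. An integer WA computes $h$, and $h(w)=0$ exactly when $w$ is a solution.

Put $\rho(w)=\frac35\big(\frac4{5q}\big)^{|w|}$. Then
$$\sum_w\rho(w)^2=1,\qquad\delta_L:=\sum_{|w|>L}\rho(w)^2=(16/25)^{L+1}.$$

The input alphabet is $\Omega\cup\{\#,a\}$. For $n\ge0$ and $w\in\Omega^*$, define
$$K(a^n,a^n)=1+\mu(n\eta^*),\qquad K(w\#a^n,w\#a^n)=h(w)^2,$$
$$K(a^n,w\#a^n)=K(w\#a^n,a^n)=\rho(w)h(w).$$
All other entries are zero. A transducer for each of these four families of entries is obtained directly from the WAs for $\mu(n\eta^*)$, $h$ and $\rho$. Their direct sum computes $K$ with rational weights.

**Positivity.** Let $e_z$ be the indicator of the output word $z$. Let $S$ be the transducer with
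$$S_{a^n}=\sum_w\rho(w)\,e_{w\#a^n},\qquad S_{w\#a^n}=h(w)\,e_{w\#a^n},$$
and $S_x=0$ for all other $x$. It is square-summable. The difference $K-S\circ S^{-1}$ is diagonal, with entry $\mu(n\eta^*)\ge0$ at $a^n$ and zeros elsewhere. So $K$ is PDS.

**Case 1: there is a solution $w_0$.** Remove the term $w=w_0$ from every $S_{a^n}$. The result $S'$ is again computed by a transducer. Since $h(w_0)=0$, the difference $K-S'\circ S'^{-1}$ is diagonal, with entry $\mu(n\eta^*)+\rho(w_0)^2$ at $a^n$ and zeros elsewhere.

By (F2), $\mu+\rho(w_0)^2\in\mathrm{SOS}$. The copying construction in Appendix C shows that this diagonal kernel is factorable. A sum of two factorable kernels is factorable: take the direct sum of the factors and append different markers to their outputs. Hence $K$ is factorable.

The only cycles of this factor that read nothing are the loops for $\rho$, whose squared weights sum to $16/25$. The path sums in the composition therefore also converge absolutely.

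**Case 2: there is no solution.** Suppose that $\kappa^{-1}K\preceq T\circ T^{-1}\preceq\kappa K$. Since $h$ never vanishes, for each $L$ we can set
$$\Psi_n=T_{a^n}-\sum_{|w|\le L}\frac{\rho(w)}{h(w)}\,T_{w\#a^n}.$$
The same combination of the vectors $S_x$ equals $\sum_{|w|>L}\rho(w)e_{w\#a^n}$. These vectors are orthogonal for different $n$ and have squared norm $\delta_L$. Under $K$, the Gram matrix of these combinations is therefore diagonal, with entries $\mu(n\eta^*)+\delta_L$.

It follows that (1) holds with $\eta=\eta^*$ and $g_\pm=\kappa^{\pm1}(\mu+\delta_L)$. Lemma 1 gives $\sigma_L\in\mathrm{SOS}_\ell$ with
$$\kappa^{-1}(\mu+\delta_L)\le\sigma_L\le\kappa(\mu+\delta_L),$$
where $\ell$ does not depend on $L$. Let $L\to\infty$. By (F1), a subsequence converges to some $\sigma\in\mathrm{SOS}_\ell$ with $\kappa^{-1}\mu\le\sigma\le\kappa\mu$. This contradicts Lemma 2. ∎
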